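# Locally Non-Negative Marginal Reconstruction with Near-Optimal Error in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private mechanisms for marginal queries often finish by converting noisy measurements into tables that are non-negative and agree wherever they overlap. Mullins et al. showed that this step can greatly reduce error, but their method has heuristic weights, no accuracy guarantee, and no bound on its number of rounds. We introduce I-ReM (Interval Residuals-to-Marginals), a reconstruction method with guarantees on both error and total running time. For any workload of equal-sized marginals of bounded order, it returns exactly consistent, non-negative tables in time nearly linear in the number of cells, however many attributes there are and however the marginals overlap. Its average $\ell_1$ error scales with the number of occupied cells and is optimal over sparse datasets up to the square root of a logarithm. For unequal sizes we give an explicit tradeoff between time and error.

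The main tool is a new solver for column-sparse linear constraints. Its cost for a given $\ell_\infty$ accuracy depends on the *average* coordinate of a solution, where earlier bounds depend on the largest coordinate or the Euclidean norm. The solver also gives exactly feasible, $\varepsilon$-optimal solutions to linear programs over any local polytope of bounded order with $m$ cells in time $\tilde O(m/\varepsilon)$.

## 1 Introduction

Marginal tables are among the statistics most often released under differential privacy. The noise that protects individuals also makes counts negative and makes overlapping tables disagree. *Reconstruction* removes these defects. It can also remove most of the error, because many cells of a large table are empty and their noisy counts carry no signal.

Requiring the tables to come from one non-negative data vector takes exponential time with known methods [3, 4]. *Local non-negativity* asks only that each table be non-negative and that the tables agree on shared attributes. Mullins et al. [1] impose it in GReM-LNN, which applies dual ascent to a weighted least-squares problem. They report a 44-fold average reduction in the error of ResidualPlanner [2]. They bound the cost of one round, allow thousands of rounds in experiments, and leave open how the weights, the convergence of the optimizer, and the final error are related.

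Behind this is a more basic question: can the statistical benefit of non-negativity be obtained at about the cost of unconstrained reconstruction? We show that it can.

Suppose the workload has $m$ cells, its marginals have bounded order, and each noisy cell of the marginal $\mu_\tau$ is within $\delta_\tau$ of the truth. Define the benchmark

$$B_\tau=\sum_t \min\{\mu_\tau(t),\,2\delta_\tau\},$$

in which empty cells cost nothing. For any $T\ge1$, our method runs in time $\tilde O(mT)$ and returns consistent, non-negative tables with

$$\|\hat\mu_\tau-\mu_\tau\|_1\le 3B_\tau+2\bar B/T\qquad\text{for every }\tau,$$

where $\bar B$ is a size-weighted average of the benchmarks over the workload. The bounds involve no treewidth or condition number. For equal-sized tables, $T=1$ already gives average error at most five times the average benchmark.

We prove lower bounds showing that this error is nearly optimal. We also address the question about weights. No weighting of the GReM-LNN loss attains our bound, and an explicit weighting attains its average version up to a constant factor and one unavoidable additive term.

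The main contribution is the running time. It rests on a general result about sparse linear constraints (Theorem 1), which also applies to linear programs over local polytopes (Corollary 1).

## 2 Preliminaries

A dataset has $N\ge1$ records and $d$ categorical attributes. Attribute $i$ takes $n_i\ge2$ values. Running times count operations on real numbers, including elementary functions, and $\tilde O$ hides logarithmic factors.

### 2.1 Marginals and residuals

For $\tau\subseteq[d]$, the marginal $\mu_\tau$ has $n_\tau=\prod_{i\in\tau}n_i$ cells, and $\mu_\tau(t)$ counts the records equal to $t$ on $\tau$. Thus $\mu_\emptyset=N$. A workload $\mathcal W$ is a collection of attribute sets, and $\mathcal W^\downarrow$ consists of all their subsets. We write

$$k=\max_{\gamma\in\mathcal W}|\gamma|,\qquad m=\sum_{\gamma\in\mathcal W}n_\gamma .$$

A family of tables $y=(y_\tau)_{\tau\in\mathcal W^\downarrow}$ is *consistent* if summing $y_\gamma$ over the attributes in $\gamma\setminus\tau$ gives $y_\tau$ whenever $\tau\subseteq\gamma$. It is *locally non-negative* if it is consistent and has no negative entry. The locally non-negative families with $y_\emptyset=1$ form the *local polytope*.

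We often work with the *density* $f_\tau=n_\tau y_\tau$. Let $E_i$ average over attribute $i$, and put

$$E_\nu=\prod_{i\in\nu}E_i,\qquad P_\nu=\prod_{i\in\nu}(I-E_i).$$

Consistency says that $f_\tau=E_{\gamma\setminus\tau}f_\gamma$. Every function $f$ of the attributes in $\tau$ satisfies

$$f=\sum_{\nu\subseteq\tau}P_\nu E_{\tau\setminus\nu}f. \tag{1}$$

The terms of (1) are the *residuals* of [1, 2], up to a change of coordinates. Given arbitrary functions $f^\nu$ of the attributes in $\nu$, the densities $F_\tau=\sum_{\nu\subseteq\tau}P_\nu f^\nu$ are consistent, because $E_i$ annihilates the terms with $i\in\nu$ and fixes the others. This is the residuals-to-marginals (ReM) map of [1].

### 2.2 Differential privacy

A mechanism satisfies $\rho$-zCDP [24] if, for every $\alpha>1$, the order-$\alpha$ Rényi divergence between its outputs is at most $\rho\alpha$ on datasets that differ by adding or removing one record. On datasets that differ by $r$ records, the KL divergence is then at most $\rho r^2$.

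*Isotropic measurement* adds independent $\mathcal N(0,\sigma^2)$ noise to every workload cell. It satisfies $\rho$-zCDP when $\sigma^2=|\mathcal W|/(2\rho)$. Our algorithms are post-processing, so they retain the privacy guarantee of their input.

### 2.3 Query answer reconstruction

Barak et al. [3] fit a non-negative data vector by a linear program of exponential size. Private-PGM [4] and the algorithms of Ghazi et al. [8] avoid this cost under treewidth restrictions. Semidefinite relaxations give worst-case error bounds in polynomial time [6, 7]. McKenna et al. [5] fit noisy measurements over the local polytope, and GReM-LNN does so in the residual basis. Recent work develops residual methods for synthetic data [9] and fast hierarchical regression for census tables [10]. To our knowledge, no earlier method combines exact local non-negativity, error that adapts to sparsity, and nearly linear total time on arbitrarily overlapping marginals.

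The statistical idea we use is standard: find a solution inside simultaneous confidence intervals. It is related to maximum-error fitting [3, 11] and to thresholding [25]. The difficulty is computational, since exact linear optimization over local polytopes is as hard as general linear programming [12].

## 3 Efficient Marginal Reconstruction from Intervals

We first solve a deterministic problem: given an interval for each cell, find a consistent family that lies in the intervals, allowing a small excess at the upper endpoints.

**The accuracy required.** An iterative solver returns tables that are only approximately consistent. ReM makes them consistent but creates negative cells, and adding a uniform table removes these, as in [3, 15]. The added table must cover the *worst* cell in the workload, and it is paid for in *every* cell. The solver must therefore reduce every violation to the scale of the average uncertainty per cell.

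For sparse data that scale is very small. Suppose the uncertainty in a table is spread over $S$ of its $n_\gamma$ cells. Sherman's bound for $\ell_\infty$ regression [13] depends on the largest coordinate of a solution, which exceeds the average by a factor $n_\gamma/S$. Bounds in terms of the Euclidean norm, as in Sidford and Tian [14], leave a factor $\sqrt{n_\gamma/S}$. The following solver removes this factor.

**A solver whose cost depends on the average coordinate.** Let $A$ be a matrix with $Z$ nonzero entries, at most $c$ in each column, and no zero row or column. For each row $r$ let $I_r$ be a nonempty closed interval. We seek $x\ge0$ with $A_rx\in I_r$ for all $r$.

Give each nonzero position $e=(r,j)$ its own variable $a_e$, and define

$$
\begin{aligned}
x_j&=\big(\text{mean of }a_e\text{ over column }j\big)_+, &
v_r&=\sum_{j:A_{rj}\ne0}A_{rj}(2x_j-a_{rj}),\\
\lambda_r&=\frac{v_r-\operatorname{clip}_{I_r}(v_r)}{\|A_r\|_2^2}, &
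g_e&=x_j-a_e-A_e\lambda_r .
\end{aligned}\tag{2}
$$

Here $\operatorname{clip}_I$ returns the nearest point of $I$. The map $a\mapsto a+g(a)$ is Douglas–Rachford splitting [16] in its divide-and-concur form [17]. We change how $g$ is accumulated and how often each coordinate is updated.

> **Algorithm 1: Self-timed splitting**
>
> **Input:** $A$, intervals $I_r$, norm bound $X\ge0$, tolerance $\theta>0$.
>
> 1. Divide the intervals by $\theta$. Set $K=Z+cX/\theta$, $L=1+2\ln(2K)$, and $a=q=0$.
> 2. Let time $s$ run from $0$ to $L$, with $dq/ds=g(a)$. Each position $e=(r,j)$ has two clocks, initially zero, which advance at rates $x_j+\sqrt{1+a_e^2}$ and $|A_e\lambda_r|$.
> 3. When either clock of $e$ reaches $1/4$, *refresh* $e$: set $a_e\leftarrow\sinh q_e$ and reset both of its clocks. Process ties in any order. The vector $a$ changes only at refreshes.
> 4. Report failure if the number of refreshes exceeds $40KL^2$ or if $\|q(L)\|_\infty>L$. Otherwise return $\frac{\theta}{L}\int_0^Lx(s)\,ds$.

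All rates are constant between refreshes, so the process can be simulated exactly, one event at a time.

**Theorem 1.** *Algorithm 1 takes $O(cK\log^3(2K))$ time, where $K=Z+cX/\theta$. Any vector $x$ that it returns is non-negative and satisfies*

$$\operatorname{dist}(A_rx,I_r)\le\theta\|A_r\|_1\quad\text{for every row }r.$$

*It does not fail if some $x^*\ge0$ with $\|x^*\|_1\le X$ satisfies $A_rx^*\in I_r$ for all $r$.*

The proof is in Appendix A. Large coordinates are refreshed often and small ones rarely, so the work is governed by $\|a\|_1$. The potential $\sum_e\cosh q_e$ keeps this norm nearly linear in $K$. It also keeps every $q_e$ logarithmic, which gives the $\ell_\infty$ accuracy.

The hyperbolic update and this style of potential argument come from online learning [18, 19]. Asynchronous fixed-point iterations [20] and event-triggered updates [21] are also established ideas. What is new is their combination and the resulting bound on total work.

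**Reconstruction from intervals.** I-ReM applies the solver to the densities of the workload tables.

> **Algorithm 2: Interval Residuals-to-Marginals (I-ReM)**
>
> **Input:** cellwise bounds $l_\tau\ge0$ and $u_\tau\le\infty$ for $\tau\in\mathcal W^\downarrow$, with $u_\emptyset<\infty$; allowance $\eta>0$.
>
> 1. Set $\bar l=\frac1m\sum_{\gamma\in\mathcal W}n_\gamma\|l_\gamma\|_1$ and $G=u_\emptyset-\bar l$. Fail if $G<0$ or some interval is empty.
> 2. For $\gamma\in\mathcal W$, write $f_\gamma=n_\gamma l_\gamma+x_\gamma$ with unknown $x_\gamma\ge0$.
> 3. For each $\tau\in\mathcal W^\downarrow$, arrange the sets $\gamma\in\mathcal W$ containing $\tau$ as the nodes of a binary tree of depth at most $h=\lfloor\log_2|\mathcal W|\rfloor$. Let $f^\tau=E_{\gamma\setminus\tau}f_\gamma$ for the root $\gamma$. Impose, cell by cell, $n_\tau l_\tau\le f^\tau\le n_\tau u_\tau$, and $E_{\gamma\setminus\tau}f_\gamma=E_{\gamma'\setminus\tau}f_{\gamma'}$ for every tree edge $\gamma\gamma'$.
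> 4. Run Algorithm 1 on these constraints with $X=mG$ and $\theta=\eta/(2+4h3^k)$. Fail if it fails.
> 5. Return $\hat\mu_\tau=\frac1{n_\tau}\big(\frac\eta2+\sum_{\nu\subseteq\tau}P_\nu f^\nu\big)$ for all $\tau\in\mathcal W^\downarrow$.

**Theorem 2.** *Let $T=1+\max\{G,0\}/\eta$. I-ReM takes $O(12^k\,mT\log^4(2mT))$ time. Any family that it returns is exactly consistent and satisfies, cell by cell,*

$$l_\tau\le\hat\mu_\tau\le u_\tau+\eta/n_\tau\qquad\text{for all }\tau\in\mathcal W^\downarrow .$$

*It does not fail if some consistent family lies between $l$ and $u$.*

Adding one row to the system gives an optimization result.

**Corollary 1.** *Fix $k$ and $\varepsilon\in(0,1)$. Let $C_\gamma\ge0$ be cost tables, and let $U=\sum_{\gamma\in\mathcal W}\|C_\gamma\|_1/n_\gamma$ be the cost of the uniform distribution. In $\tilde O(m/\varepsilon)$ time one can find a point $y$ of the local polytope whose cost $\sum_\gamma\langle C_\gamma,y_\gamma\rangle$ is within $\varepsilon U$ of the minimum.*

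This covers Sherali–Adams relaxations of fixed order over arbitrary alphabets. A rate of this form is known for optimal transport [22], which involves a single two-way table. Convergence bounds with exact feasibility are also known for pairwise models [23]. Theorem 2 and Corollary 1 are proved in Appendix B.

## 4 Applications of I-ReM to Noisy Measurements

### 4.1 Reconstruction with local non-negativity

Suppose we have estimates $z_\tau$ and radii $\delta_\tau\in[1/2,\infty]$, with $\delta_\emptyset<\infty$, such that

$$\|z_\tau-\mu_\tau\|_\infty\le\delta_\tau\qquad\text{for all }\tau\in\mathcal W^\downarrow. \tag{3}$$

An infinite radius represents an unmeasured marginal. We do not assume that the errors are independent.

For Gaussian measurements, $z$ can be the unconstrained GReM-MLE reconstruction of [1]. If its cells for marginal $\tau$ are unbiased with standard deviation at most $\sigma_\tau$, a union bound gives (3) with probability at least $1-\beta$ for

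$$\delta_\tau=\max\Big\{\tfrac12,\ \sigma_\tau\sqrt{2\ln(2^{k+1}m/\beta)}\Big\}.$$

This applies to ResidualPlanner's measurements. It also applies to isotropic measurements, where we may take $\sigma_\gamma=\sigma$ for $\gamma\in\mathcal W$.

> **Algorithm 3: I-ReM from noisy marginals**
>
> **Input:** estimates $z_\tau$, radii $\delta_\tau$, budget $T\ge1$.
>
> 1. Set $l_\tau=(z_\tau-\delta_\tau)_+$, $u_\tau=z_\tau+\delta_\tau$, and $H_0=\max_\tau\|l_\tau\|_1$. Define $\bar l$ as in Algorithm 2.
> 2. For $b=1,2,4,\ldots$, set $H=H_0+b$ and call I-ReM with $u_\emptyset$ replaced by $\min\{u_\emptyset,H\}$ and with $\eta=(H-\bar l)/T$.
> 3. Return the first successful output. If a call with $H\ge u_\emptyset$ fails, return zero tables.

Recall that $B_\tau=\sum_t\min\{\mu_\tau(t),2\delta_\tau\}$, and let $\bar B=\frac1m\sum_{\gamma\in\mathcal W}n_\gamma B_\gamma$.

**Theorem 3.** *Algorithm 3 always returns a locally non-negative family. If (3) holds, it takes $O(12^k\,mT\log^4(2mT)\log(2N))$ time, and for every $\tau\in\mathcal W^\downarrow$,*

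$$\|\hat\mu_\tau-\mu_\tau\|_1\le3B_\tau+\frac{2\bar B}{T},\qquad
\|\hat\mu_\tau-\mu_\tau\|_\infty\le2\delta_\tau+\frac{2\bar B}{Tn_\tau}.$$

The proof is in Appendix C. To apply it to the average error used in [1], let $n_{\max}=\max_\gamma n_\gamma$ and take $T=|\mathcal W|n_{\max}/m$. Then

$$\frac1{|\mathcal W|}\sum_{\gamma\in\mathcal W}\|\hat\mu_\gamma-\mu_\gamma\|_1\le\frac5{|\mathcal W|}\sum_{\gamma\in\mathcal W}B_\gamma .$$

For fixed $k$, the time is $\tilde O(|\mathcal W|n_{\max})$. This is nearly linear in the output size whenever the workload tables have comparable sizes.

For example, under isotropic measurement with $\sigma\ge1$, tables with at most $S$ occupied cells have average error $O(\sigma S\sqrt{\log(m/\beta)})$. The raw measurements have expected error $\Theta(\sigma n_\gamma)$.

### 4.2 Optimality of the error

The first lower bound below concerns reconstruction from given measurements. The second concerns all private mechanisms and uses the subset-based notion of instance optimality [26].

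**Theorem 4.**

*(a) Let $\mathcal W$ be all $k$-way marginals, measured isotropically with $\sigma\ge2^{k/2}$. Let $b$ be even with $2\le b\le\min_i n_i$, and put $S=b^k$. Every reconstruction method has expected average $\ell_1$ error at least $2^{-k/2-3}\sigma S$ on some dataset whose workload marginals have at most $S$ occupied cells each.*

*(b) Let $\rho\le1/2$ and $r=\lfloor1/\sqrt{2\rho}\rfloor$. For every $\rho$-zCDP mechanism, every dataset, and every $\gamma$, there is a sub-dataset on which the expected $\ell_1$ error for marginal $\gamma$ is at least $\frac14\sum_t\min\{\mu_\gamma(t),r\}$. Here $\mu_\gamma$ is the marginal of the original dataset.*

For fixed $k$ and any $d$, our high-probability bound is within $O(\sqrt{\log(m/\beta)})$ of (a). That lower bound also holds for methods that take exponential time and enforce global non-negativity.

Under isotropic $\rho$-zCDP measurement, $B_\gamma$ is within $O(\sqrt{|\mathcal W|\log(m/\beta)})$ of (b) on every dataset, and it can only decrease on sub-datasets. The proof of Theorem 4 is in Appendix D.

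### 4.3 The role of residual weights

Let $z$ be the consistent family given by unconstrained reconstruction. Consider

$$\min\ \sum_{\tau\in\mathcal W^\downarrow}w_\tau\|P_\tau(y_\tau-z_\tau)\|_2^2\quad\text{over locally non-negative }y. \tag{4}$$

When each residual is measured once, GReM-LNN is (4) with $w_\tau=2^{-|\tau|}$.

**Proposition 1.** *Let $\hat y$ solve (4).*

*(a) For any positive weights, $\|\hat y_\tau-\mu_\tau\|_1\ge(z_\emptyset-N)_+$ for every $\tau$.*

*(b) Suppose (3) holds with finite radii, and set*

$$w_\tau=\sum_{\gamma\in\mathcal W:\,\gamma\supseteq\tau}\frac{n_\tau}{n_\gamma\delta_\gamma}+\mathbb I[\tau=\emptyset]\,\frac{|\mathcal W|}{\delta_\emptyset}.$$

*Then $\sum_{\gamma\in\mathcal W}\|\hat y_\gamma-\mu_\gamma\|_1\le\sum_{\gamma\in\mathcal W}(16B_\gamma+2\delta_\emptyset)$.*

Suppose all $k$-way marginals are measured isotropically and every attribute has $n_0$ values. Then $z_\emptyset$ has variance $\sigma^2n_0^k/|\mathcal W|$. By (a), every weighting has expected error at least $\sigma\sqrt{n_0^k/(2\pi|\mathcal W|)}$. For fixed $d$ and sparsity this grows polynomially in $n_0$, while the bound of Theorem 3 grows as $\sqrt{\log n_0}$.

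Part (b) shows that noise in the total is the only such obstruction for average error, so measuring the total more accurately removes it. It suffices to weight each table by the inverse of its noise radius and to place extra weight on the total. The argument, given in Appendix D, adapts the self-regularization of non-negative least squares [27].

### 4.4 Computational complexity

The table summarizes the running times for fixed $k$.

| Method | Locally non-negative | Running time |
|---|---|---|
| GReM-MLE [1] | No | $O(m)$ |
| GReM-LNN [1] | At convergence | $O(m)$ per round, with no bound given on rounds |
| Algorithm 3 | Exactly | $\tilde O(mT)$ in total |

## 5 Discussion

For workloads of bounded order and comparable table sizes, exact consistency, non-negativity, and near-optimal error on sparse data cost only logarithmic factors in running time over unconstrained reconstruction. We obtain this by replacing the weighted least-squares problem with an interval problem. We do not claim a faster algorithm for (4) itself.

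**Limitations.** The term $\bar B/T$ is shared by all marginals, so a marginal with a much smaller benchmark needs $T\approx\bar B/B_\tau$ before that term stops dominating. The output is real-valued and need not be the marginals of any dataset. The results are theoretical and use real arithmetic. We have not implemented the method, and the factor $12^k\log^4 m$ may matter in practice.

**Future Work.** It remains open whether error $O(B_\tau)$ can be achieved for all marginals simultaneously in nearly linear time, and whether integer tables can be produced with the same guarantee.

## A Analysis of the Solver

We prove Theorem 1. After rescaling we may assume $\theta=1$, so that $K=Z+cX$. Define two closed convex subsets of $\mathbb R^Z$:

$$\mathcal C_1=\{a:\ a\ge0\text{ and }a\text{ is constant on each column}\},\qquad
\mathcal C_2=\Big\{a:\ \sum_jA_{rj}a_{rj}\in I_r\text{ for all }r\Big\}.$$

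Let $p_{rj}=x_j$. By (2), $p$ is the Euclidean projection of $a$ onto $\mathcal C_1$, and $p+g$ is the projection of $2p-a$ onto $\mathcal C_2$.

In the next three lemmas, assume that $x^*$ exists and set $a^*_{rj}=x^*_j$. Then $a^*\in\mathcal C_1\cap\mathcal C_2$ and $\|a^*\|_1\le cX$. The first lemma is the standard Douglas–Rachford inequality.

**Lemma 1.** *For every $a$, we have $\langle g(a),a-a^*\rangle\le-\|g(a)\|_2^2$.*

*Proof.* The two projections satisfy

$$\langle a-p,\;p-a^*\rangle\ge0,\qquad\langle p-a-g,\;p+g-a^*\rangle\ge0 .$$

The left sides sum to $-\langle g,a-a^*\rangle-\|g\|_2^2$. ∎

**Lemma 2.** *Let $\Phi(s)=\sum_e\cosh q_e(s)$. At every time $s$ reached by the algorithm,*

$$\Phi(s)+\tfrac34\int_0^s\|g\|_2^2\le KL,\qquad\|q(s)\|_\infty\le L,\qquad\sum_e\sqrt{1+a_e^2}\le2KL .$$

*Proof.* Fix $e=(r,j)$. Consider an interval $[s_0,s_1]$ that begins at time $0$ or at a refresh of $e$, and has no refresh of $e$ in its interior. Write $q_0=q_e(s_0)$ and $\Delta=q_e(s_1)-q_0$. On this interval $a_e=\sinh q_0$, so $\sqrt{1+a_e^2}=\cosh q_0$.

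The two clock rates sum to at least $|g_e|$, and the first is at least $\cosh q_0$. Neither clock exceeds $1/4$. Therefore

$$|\Delta|\le\tfrac12,\qquad(s_1-s_0)\cosh q_0\le\tfrac14 . \tag{5}$$

By Taylor's theorem, Cauchy–Schwarz, and (5),

$$
\cosh q_e(s_1)-\cosh q_0-\int_{s_0}^{s_1}a_eg_e
\le\frac{\exp(1/2)}{2}(\cosh q_0)\,\Delta^2
\le(\cosh q_0)(s_1-s_0)\int_{s_0}^{s_1}g_e^2
\le\frac14\int_{s_0}^{s_1}g_e^2 .
$$

Sum over all $e$ and all such intervals up to time $s$, including the unfinished ones. Lemma 1 gives

$$\Phi(s)\le Z+\int_0^s\langle a,g\rangle+\frac14\int_0^s\|g\|_2^2
\le Z+\langle a^*,q(s)\rangle-\frac34\int_0^s\|g\|_2^2 .$$

Since $\Phi\ge1$ and $\|q\|_\infty\le\ln(2\Phi)\le1+\ln\Phi$, it follows that

$$\Phi(s)+\frac34\int_0^s\|g\|_2^2\le K\,(1+\ln\Phi(s)).$$

The inequality $1+\ln\Phi\le2\sqrt\Phi$ yields $\Phi\le4K^2$, and hence $1+\ln\Phi\le L$. This proves the first two claims. By (5), $\sqrt{1+a_e^2}\le\exp(1/2)\cosh q_e(s)$, which proves the third. ∎

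**Lemma 3.** *At most $40KL^2$ refreshes occur by time $L$.*

*Proof.* Consider any finite initial sequence of refreshes ending at a time $s\le L$. Each refresh consumes $1/4$ of a clock's accumulated value. Their number is thus at most four times the integral of the sum of all clock rates.

By (2) and Lemma 2, $\|p\|_1\le\|a\|_1\le2KL$. So the first clocks have total rate at most $4KL$. Since $A_e\lambda_r=p_e-a_e-g_e$, the second clocks have total rate at most $4KL+\|g\|_1$. Also,

$$\int_0^s\|g\|_1\le\Big(ZL\int_0^s\|g\|_2^2\Big)^{1/2}\le2KL .$$

The number of refreshes is therefore at most $4(8KL^2+2KL)\le40KL^2$. This holds for every finite initial sequence, so the process reaches time $L$. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 show that the algorithm does not fail when $x^*$ exists.

For accuracy, note that $p+g\in\mathcal C_2$ at all times, whether or not $x^*$ exists. Averaging over $[0,L]$ shows that the returned vector $\bar x\ge0$ satisfies

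$$A_r\bar x+\frac1L\sum_jA_{rj}\,q_{rj}(L)\in I_r .$$

A vector is returned only if $\|q(L)\|_\infty\le L$, so $\operatorname{dist}(A_r\bar x,I_r)\le\|A_r\|_1$.

It remains to implement a refresh in $O(c\log(2Z))$ time, even when rows are long. Maintain the column sums of $a$ and the values $x_j$, $v_r$, and $\lambda_r$. Store each of the following piecewise linear functions as a value, a timestamp, and a slope:

- the first clock of each position;
- the integrals $\int x_j$, $\int a_e$, and $\int\lambda_r$;
- the integral $\Lambda_r=\int|\lambda_r|$.

Then $q_e=\int x_j-\int a_e-A_e\int\lambda_r$ can be evaluated in constant time.

If $e=(r,j)$ was last reset at time $s_0$, its second clock expires when $\Lambda_r$ reaches $\Lambda_r(s_0)+1/(4|A_e|)$. This threshold stays fixed until $e$ is refreshed. Each row keeps its thresholds in a heap. A global heap stores the expiry time of every first clock and, for each row, the time at which $\Lambda_r$ will reach its smallest threshold at its current slope.

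A refresh of $e=(r,j)$ changes $a_e$, $x_j$, and one threshold. It also changes at most $c$ first-clock rates, and the values $v_{r'},\lambda_{r'}$ for the at most $c$ rows meeting column $j$. Each change takes constant time and $O(1)$ heap operations. The algorithm stops after $O(KL^2)$ refreshes in every case, so the total time is $O(cK\log^3(2K))$. ∎

## B I-ReM Proofs

*Proof of Theorem 2.* Suppose a consistent family $y$ lies between $l$ and $u$. Then Step 1 does not fail, and $x^*_\gamma=n_\gamma(y_\gamma-l_\gamma)\ge0$ satisfies every constraint in Step 3. Moreover,

$$\|x^*\|_1=\sum_{\gamma\in\mathcal W}n_\gamma\big(y_\emptyset-\|l_\gamma\|_1\big)\le mG .$$

By Theorem 1, Step 4 does not fail.

Now suppose the algorithm returns a family. Each interval row has $\ell_1$ norm $1$, and each equality row has $\ell_1$ norm $2$. Theorem 1 gives

$$n_\tau l_\tau-\theta\le f^\tau\le n_\tau u_\tau+\theta. \tag{6}$$

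Following the path to the root of the tree for $\nu$, it also gives $\|f^\nu-E_{\gamma\setminus\nu}f_\gamma\|_\infty\le2h\theta$ whenever $\nu\subseteq\gamma\in\mathcal W$.

Let $F_\tau=\sum_{\nu\subseteq\tau}P_\nu f^\nu$. For $\tau\subseteq\gamma\in\mathcal W$, identity (1) gives

$$F_\tau-E_{\gamma\setminus\tau}f_\gamma=\sum_{\nu\subseteq\tau}P_\nu\big(f^\nu-E_{\gamma\setminus\nu}f_\gamma\big).$$

The operator $P_\nu$ has norm at most $2^{|\nu|}$ on $\ell_\infty$, and $\sum_{\nu\subseteq\tau}2^{|\nu|}\le3^k$. Hence

$$\|F_\tau-E_{\gamma\setminus\tau}f_\gamma\|_\infty\le2h3^k\theta=\eta/2-\theta . \tag{7}$$

Take $\gamma$ to be the root for $\tau$ and combine (6) and (7):

$$n_\tau l_\tau\le F_\tau+\eta/2\le n_\tau u_\tau+\eta .$$

These are the claimed bounds. The densities $F_\tau$ are consistent by Section 2.1, and adding the same constant to all of them preserves consistency.

For the running time, a cell of $\gamma$ appears in at most three rows for each $\tau\subseteq\gamma$. So we may take $c=3\cdot2^k$, and $Z\le cm$. Then $K=O(6^kmT\log(2m))$. Since $2^k\le m$, we have $\log(2K)=O(\log(2mT))$, and Theorem 1 gives the stated time for Step 4. The other steps take $O(k4^km\log(2m))$ time. ∎

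*Proof of Corollary 1.* If $U=0$, return the uniform distribution. Otherwise take $l_\emptyset=u_\emptyset=1$, let all other intervals be $[0,\infty)$, and set $\eta=\varepsilon/4$. Then $G\le1$. For a trial value $V$, add the row

$$\sum_{\gamma\in\mathcal W}\langle C_\gamma,f_\gamma\rangle/n_\gamma\le V .$$

It has $\ell_1$ norm $U$ and increases $c$ by at most one, so each call takes $\tilde O(m/\varepsilon)$ time.

As in the preceding proof, a call succeeds whenever $V$ is at least the optimum. By (7), $|n_\gamma\hat\mu_\gamma-f_\gamma|\le\eta-\theta$ in every cell. A successful call therefore has cost at most $V+\theta U+(\eta-\theta)U=V+\eta U$.

The optimum lies in $[0,U]$. Bisection with $O(\log(2/\varepsilon))$ calls finds a successful $V$ that exceeds the optimum by at most $\varepsilon U/2$. Finally, divide the output by its total. The total is at least $1$ and the costs are non-negative, so this does not increase the cost. ∎

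## C Error of the Reconstruction

*Proof of Theorem 3.* Local non-negativity follows from Theorem 2 and $l\ge0$. Assume (3). Then $l\le\mu\le u$, and cell by cell $\mu_\tau-l_\tau\le\min\{\mu_\tau,2\delta_\tau\}$. Hence

$$N-\|l_\tau\|_1=\|\mu_\tau-l_\tau\|_1\le B_\tau,\qquad N-\bar l\le\bar B .$$

Let $D=N-H_0\ge0$ and $B_{\min}=\min_\tau B_\tau$. Then $D\le B_{\min}$. Also $B_{\min}\ge1$, because counts are integers, $N\ge1$, and $\delta_\tau\ge1/2$.

If $b\ge D$, then $H\ge N$, so $\mu$ satisfies all the intervals and the call succeeds. In particular, the fallback is not used. The algorithm stops with $b\le\max\{1,2D\}$ after $O(\log(2N))$ calls. Every call has $G/\eta\le T$, which gives the running time. In the final call,

$$H-N=b-D\le\max\{1,D\}\le B_{\min},\qquad
\eta=\frac{(H-N)+(N-\bar l)}{T}\le\frac{2\bar B}{T}.$$

The cellwise bound follows from $l_\tau\le\hat\mu_\tau\le u_\tau+\eta/n_\tau$ and (3). For the $\ell_1$ bound, consistency gives $\sum_t\hat\mu_\tau(t)=\hat\mu_\emptyset\le H+\eta$. Therefore

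$$
\|\hat\mu_\tau-\mu_\tau\|_1=(\hat\mu_\emptyset-N)+2\|(\mu_\tau-\hat\mu_\tau)_+\|_1
\le B_{\min}+\eta+2\|\mu_\tau-l_\tau\|_1\le3B_\tau+\frac{2\bar B}{T}.\qquad∎
$$

## D Lower Bounds and Residual Weights

We use the standard two-point bound. Suppose two equally likely parameters are at $\ell_1$ distance $D$, and their observation distributions have total variation distance at most $1/2$. Then every estimator has expected error at least $D/4$.

*Proof of Theorem 4.* (a) Let $a=\lfloor\sigma2^{-k/2}\rfloor\ge\sigma2^{-k/2-1}$. Use only the values $1,\ldots,b$ of each attribute, and group them into consecutive pairs. For each $\gamma\in\mathcal W$, this divides $b^k$ cells into disjoint blocks of shape $2\times\cdots\times2$.

For each $\gamma$ and each block, independently choose either its even-parity or its odd-parity corners, with equal probability. Add $a$ records at each chosen corner, with all attributes outside $\gamma$ equal to $1$. Every workload marginal then has at most $b^k$ occupied cells.

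The even and odd corners have the same marginal on every proper subset of $\gamma$. Flipping one choice therefore changes no workload marginal except $\mu_\gamma$, which changes by $\pm a$ in the $2^k$ cells of the block. The means of the two Gaussian observations are at Euclidean distance $a2^{k/2}\le\sigma$, so their total variation distance is at most $1/2$.

Conditioning on the other choices, the two-point bound gives expected error at least $a2^k/4$ on this block. Summing over blocks gives $ab^k/4\ge2^{-k/2-3}\sigma S$ for each table. Some dataset in the family has at least this expected average error.

(b) In each cell $t$ of $\gamma$, select a group of $r_t=\min\{\mu_\gamma(t),r\}$ records. Delete each group independently with probability $1/2$. Conditional on the other deletions, the two output distributions for group $t$ have KL divergence at most $\rho r^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The expected error in cell $t$ is therefore at least $r_t/4$. Sum over $t$ and choose a sub-dataset whose expected error is at least the average. ∎

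*Proof of Proposition 1.* (a) Suppose $\hat y_\emptyset<z_\emptyset$. Add $(z_\emptyset-\hat y_\emptyset)/n_\tau$ to every cell of every $\hat y_\tau$. This preserves local non-negativity. It leaves each term with $\tau\ne\emptyset$ unchanged, since $P_\tau$ annihilates constants, and it reduces the remaining term to zero. This contradicts optimality. Hence $\|\hat y_\tau-\mu_\tau\|_1\ge\hat y_\emptyset-N\ge z_\emptyset-N$.

(b) The terms of (1) are orthogonal, so any consistent family $\Delta$ satisfies $\|\Delta_\gamma\|_2^2=\sum_{\tau\subseteq\gamma}(n_\tau/n_\gamma)\|P_\tau\Delta_\tau\|_2^2$. With the stated weights, the objective is therefore $Q(y-z)$, where

$$Q(\Delta)=\sum_{\gamma\in\mathcal W}\Big(\frac{\|\Delta_\gamma\|_2^2}{\delta_\gamma}+\frac{\Delta_\emptyset^2}{\delta_\emptyset}\Big).$$

Let $\Delta=\hat y-\mu$ and $Y=\sum_{\gamma\in\mathcal W}\|\Delta_\gamma\|_1$. Since $\mu$ is feasible, first-order optimality and (3) give

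$$Q(\Delta)\le\sum_{\gamma\in\mathcal W}\Big(\frac{\langle z_\gamma-\mu_\gamma,\Delta_\gamma\rangle}{\delta_\gamma}+\frac{(z_\emptyset-N)\Delta_\emptyset}{\delta_\emptyset}\Big)\le2Y .$$

Because $\hat y\ge0$, each cell satisfies

$$(-\Delta_\gamma(t))_+\le\min\{\mu_\gamma(t),|\Delta_\gamma(t)|\}\le\min\{\mu_\gamma(t),8\delta_\gamma\}+\frac{\Delta_\gamma(t)^2}{8\delta_\gamma}.$$

Also $\Delta_\emptyset\le\delta_\emptyset+\Delta_\emptyset^2/(4\delta_\emptyset)$. Substitute these bounds into $\|\Delta_\gamma\|_1=\Delta_\emptyset+2\|(-\Delta_\gamma)_+\|_1$ and sum over $\gamma$:

$$Y\le\sum_{\gamma\in\mathcal W}(8B_\gamma+\delta_\emptyset)+\frac{Q(\Delta)}4\le\sum_{\gamma\in\mathcal W}(8B_\gamma+\delta_\emptyset)+\frac Y2 .$$

Rearranging proves the claim. ∎
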